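# What does a cumulative dose response determine? Identifiability of incoherent feedforward motifs from one observation time

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much of an incoherent feedforward motif (IFFM) can be recovered from its cumulative dose response (cDR) at a single time. The output equation is one of the eight canonical models of Wafi, de Oliveira and Sontag, with known constants. The intermediate is an unknown stable positive linear system of unknown dimension.

Suppose that the intermediate starts at steady state for a known positive baseline dose, and that the initial output is known and positive. For seven of the eight models, the exact cDR curve then determines the transfer function of the intermediate. This holds always for four models, and for the other three under explicit conditions that almost every intermediate satisfies. For the eighth model it never holds.

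We prove more for the model IFFM1, in which the intermediate degrades the output. If the step response has only simple complex zeros, the initial states may be arbitrary and unknown. If the intermediate is known to start at zero, the problem is one of phase retrieval, and uniqueness holds without that condition. In this last setting, with unit gain, recovery of the step response on the observation window is continuous uniformly in the dimension if and only if the initial output is zero.

## 1 Introduction

Many assays do not record a time course. Cells receive different constant doses of a stimulus, and the product that has accumulated is measured once, at a common final time. The resulting curve is the *cumulative dose response* (cDR). Cytokine secretion by T cells is a standard example [2, 3].

In an *incoherent feedforward motif* (IFFM), the stimulus acts on the output directly, and also with the opposite sign through an intermediate branch. Gupta and Sontag [2] proved that two scalar IFFMs have monotone cDR, so that a nonmonotone curve rules them out. Wafi, de Oliveira and Sontag [1] allowed the intermediate to be a positive linear system of any dimension. They listed eight canonical output equations and decided monotonicity for each, under assumptions on the initial state. Janković et al. [4] gave monotonicity conditions in the presence of feedback and resource competition.

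These works go from the mechanism to the curve. The arbitrary dimension in [1] suggests the reverse question: *can two intermediates with different kinetics produce the same cDR curve?* The intermediate is never observed, and the output is integrated before it is read, so one might expect little temporal information to survive.

Structural identifiability is usually studied from time records [5]. Even complete time records under all constant inputs fail to identify a generic bilinear system [6]. Sontag [7] bounded the number of experiments needed to separate distinguishable parameters, but that theorem does not say which parameters are distinguishable. We know of no earlier identifiability result for the cDR.

Taking the output equation as known, our contributions are:

- For adapted initial states with known positive baseline dose and initial output, one exact cDR curve determines the intermediate's transfer function, among intermediates of all dimensions, for seven of the eight models. Three of the seven need a generic condition, imposed only on the true system.
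- For IFFM1, the same conclusion holds with arbitrary unknown initial states, provided the true step response has only simple complex zeros.
- For IFFM1 with the intermediate initially zero, the cDR is equivalent to the modulus of a Fourier transform. Exact data always give uniqueness. With unit gain, dimension-free stability holds exactly when the initial output is zero.

Several ingredients are classical. These are the description of phase ambiguities by reflected zeros [8], the absence of zeros in a half-plane for transforms of monotone functions [9], and the construction of equal autocorrelations by reversing polynomial factors [10]. Our tracking of singularities through a convolution is an elementary case of Écalle's resurgence calculus [11], and we prove what we need of it.

## 2 Theoretical Framework

Dots denote derivatives in time, which may be complex. Primes denote other derivatives. We write $(f_1*f_2)(w)=\int_0^w f_1(w-a)f_2(a)\,da$.

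### 2.1 IFFM dynamics

As in [1], an *intermediate* is a triple $(A,b,c)$ in which $A\in\mathbb R^{n\times n}$ is Metzler and Hurwitz and $b,c$ have positive entries. For a constant dose $u>0$,

$$\dot x=Ax+bu,\qquad z=c^\top x,\qquad \dot y=F(z,y,u).$$

The initial states $x_0\ge0$ and $y_0\ge0$ do not depend on $u$. The map $F$ is one of those in Table 1, with constants $\beta,\gamma,d>0$ and $K\ge0$.

Define the *step response*, the *gain* and the free response by

$$r(t)=\int_0^t c^\top e^{As}b\,ds,\qquad g=-c^\top A^{-1}b,\qquad h(t)=c^\top e^{At}x_0 .$$

Then $z=h+ur$. The function $r$ is entire, $\dot r>0$ on $[0,\infty)$, and $r(\infty)=g$. Knowing $r$ on an interval is equivalent to knowing the transfer function $c^\top(sI-A)^{-1}b$. Let $-\mu$ be the largest real part of an eigenvalue of $A$.

**Table 1.** The models of [1] and the conclusions of Theorem 1.

| Model | $\dot y$ | The intermediate is determined |
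|---|---|---|
| 1 | $\gamma z/(\beta u)-dy$ | never |
| 2 (IFFM3) | $\gamma z-d\beta uy$ | always |
| 3 (IFFM2) | $\gamma\beta u/(K+z)-dy$ | always |
| 4 (IFFM4) | $\gamma/(K+z)-dy/(\beta u)$ | always |
| 5 (IFFM1) | $\gamma\beta u-dzy$ | under (C5) |
| 6 | $\gamma-dzy/(\beta u)$ | under (C6) |
| 7 | $\gamma/(\beta u)-dy/(K+z)$ | always |
| 8 | $\gamma-d\beta uy/(K+z)$ | under (C8) |

### 2.2 Cumulative dose response and the inverse problem

Fix $T>0$ and put

$$\Phi(u):=\mathrm{cDR}(u,T)=\int_0^T y_u(t)\,dt .$$

This function is real analytic, so its values on any interval of doses determine it. A tilde marks a second system with the same model, constants and $T$. The two dimensions need not agree.

The intermediate is *adapted to the baseline* $v$ if $x_0=-A^{-1}bv$. In that case

$$z=vg+(u-v)r. \tag{1}$$

Given $v$ and $y_0$, we call an intermediate *determined* if $\tilde\Phi=\Phi$ implies $\tilde r=r$ whenever both systems are adapted to $v$ and have initial output $y_0$.

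## 3 On identifiability from $\mathrm{cDR}(u,T)$

**Theorem 1.** *Let $T,v,y_0>0$.*

*(i) For model 1, no intermediate is determined.*

*(ii) For models 2, 3, 4 and 7, every intermediate is determined.*

*(iii) For models 5, 6 and 8, an intermediate is determined if it satisfies, respectively,*

- *(C5) all zeros of $r$ in $\mathbb C$ are simple;*
- *(C6) $dg/(\beta\mu)$ is irrational;*
- *(C8) $\dfrac{d\beta}{\dot r(T)}\Bigl(1-\dfrac{v\,r(T)}{K+vg}\Bigr)$ is not an integer.*

*For every $A$ and $c$, each of these conditions holds for almost every $b$.*

For IFFM1, the assumptions on the initial states can be removed.

**Theorem 2.** *Consider two systems of model 5 with arbitrary, possibly different, nonnegative initial states. Suppose that either*

*(a) $r$ satisfies (C5), or*

*(b) $x_0=0$ and $\tilde x_0=0$.*

*Then $\Phi=\tilde\Phi$ implies $r=\tilde r$.*

The scalar step response $g(1-e^{-\mu t})$ satisfies (C5). Thus no intermediate with a different transfer function reproduces a cDR curve of the scalar IFFM1, whatever its dimension or initial state.

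With approximate data, the initial output decides the answer.

**Theorem 3.** *Consider model 5 with $\beta=\gamma=d=1$, intermediates of gain $1$, $x_0=0$, and a common $y_0$. Let $\mathcal U\subset(0,\infty)$ be a compact interval of positive length.*

*(i) Let $y_0=0$. For every $\eta>0$ there is $\delta>0$, independent of the dimensions, such that $\max_{\mathcal U}|\Phi-\tilde\Phi|<\delta$ implies $\|r-\tilde r\|_{L^1(0,T)}<\eta$.*

*(ii) Let $y_0>0$. For every $N$ there is $\eta>0$ with the following property. For every $\delta>0$, there are $N$ intermediates whose curves differ pairwise by less than $\delta$ on $\mathcal U$, and whose step responses differ pairwise by more than $\eta$ in $L^1(0,T)$.*

The curves of models 3, 4, 7 and 8 have singularities from which $r$ can be read. Those of models 5 and 6 are entire in $u$ and $1/u$, respectively, and need a different argument. The rest of this section prepares it.

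### 3.1 A factorization for models 5 and 6

Rescaling $c$ and $y$, we take $\beta=\gamma=d=1$. Define a parameter $\sigma$, a *clock* $R$, and entire functions $P,Q$ by $R(0)=P(0)=Q(T)=0$ and

$$\begin{array}{lllll}
\text{model 5:}&\sigma=u,&\dot R=r,&\dot P=e^{H}-y_0r,&\dot Q=-e^{-H},\\[2pt]
\text{model 6:}&\sigma=v/u-1,&\dot R=g-r,&\dot P=\bigl(y_0+\frac{e^{gt}-1}{g}\bigr)\dot R,&\dot Q=-e^{-gt}.
\end{array}$$

Here $H(t)=\int_0^t h$, and model 6 is taken in the setting of Theorem 1. Variation of parameters gives, respectively,

$$y=e^{-H-\sigma R}\Bigl(y_0+\sigma\int_0^te^{H+\sigma R}ds\Bigr),\qquad
y=e^{-gt-\sigma R}\Bigl(y_0+\int_0^te^{gs+\sigma R}ds\Bigr). \tag{2}$$

In the first formula, substitute $y_0=y_0e^{\sigma R(t)}-\sigma y_0\int_0^t re^{\sigma R}ds$. In the second, integrate by parts. In both cases,

$$\Phi-\Phi|_{\sigma=0}=\mp\,\sigma\iint_{0<s<t<T}e^{-\sigma(R(t)-R(s))}\dot P(s)\dot Q(t)\,ds\,dt, \tag{3}$$

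with the upper sign for model 5.

The clock is strictly increasing on $[0,\infty)$. Put

$$\tau=R^{-1},\qquad L=R(T),\qquad p(w)=P(\tau(w)),\qquad q(w)=Q(\tau(L-w)).$$

Then $p(0)=q(0)=0$, and $q$ is holomorphic at $0$ with $q'(0)>0$. In model 6, $p$ is holomorphic at $0$ and $p'(0)=y_0>0$. In model 5, $R$ has a double zero at $0$. So $p$ is a convergent series in $\sqrt w$, and

$$p'(w)=(2\dot r(0)w)^{-1/2}+O(1). \tag{4}$$

We use a standard consequence of the Neumann series. If the kernel of a Volterra convolution equation of the second kind is holomorphic on a convex domain containing $0$, then so is its resolvent kernel.

**Lemma 1.** *If $\Phi=\tilde\Phi$, then $L=\tilde L$. Moreover, there is a function $M$, holomorphic at $0$ with $M(0)\ne0$, such that for small $w$*

$$q=M*\tilde q',\qquad \tilde p=M*p'. \tag{5}$$

*Proof.* Use the variables $R(s)$ and $L-R(t)$ in (3). Up to sign, the double integral becomes the Laplace transform of $a\mapsto(p'*q')(L-a)$ on $(0,L)$. This function is positive just below $L$. Uniqueness of Laplace transforms gives $L=\tilde L$ and $p'*q'=\tilde p'*\tilde q'$.

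Define $M$ by the Volterra equation $q'=\tilde q'(0)M+\tilde q''*M$. This is equivalent to the first identity in (5), and $M(0)=q'(0)/\tilde q'(0)\neq0$. Then

$$\tilde p*\tilde q'=p'*q=(M*p')*\tilde q'.$$

Since $\tilde q'(0)\ne0$, uniqueness for Volterra equations gives the second identity. ∎

### 3.2 Continuation in complex time

The goal is to show that $M$ is trivial. The next two lemmas, proved in Appendix A, control its singularities.

**Lemma 2.** *Let $a\in\mathbb C$, with $a\ne R(\infty)$ in model 6. If $t:[0,1)\to\mathbb C$ is continuous and $R(t(s))\to a$ as $s\to1$, then $t(s)$ has a finite limit.*

It follows that the branches $\tau(w)$ and $\tau(L-w)$ can be continued along any segment $[0,w_0]\subset\mathbb C$, bypassing each branch point by a small semicircle on the left. In model 6 we require that the clock values avoid $R(\infty)$. Only finitely many detours occur, because the lifted path has a limit at every parameter value and the zeros of $\dot R$ are isolated.

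For $w$ on the segment, put $\xi=|w_0-w|$. Near $w_0$, a continued branch is a convergent series

$$t(w_0)+C\xi^{1/k}+\cdots,\qquad C\ne0,$$

in powers of $\xi^{1/k}$. Here $k-1$ is the order of vanishing of $\dot R$ at $t(w_0)$. We call $k$ the *ramification* of the branch.

A *Puiseux series* will mean a convergent series in some root of $\xi$ with finitely many negative powers. *Regular* will mean holomorphic at $\xi=0$.

Write either identity in (5) as $f_2=M*f_1'$ with $f_i=F_i\circ t_i$. Here $F_i$ is one of $P,Q,\tilde P,\tilde Q$, and $t_i$ is the corresponding inverse branch of a clock $R_i\in\{R,\tilde R\}$.

**Lemma 3.** *Suppose that $M$ is holomorphic near $[0,w_0)$, and that $t_1,t_2$ are continued along $[0,w_0]$ as above. For a small $a_0\neq0$ on the segment, put*

$$J(w)=\int_0^{a_0}M(w-a)f_1'(a)\,da .$$

*(a) For $w$ near $w_0$ on the segment, $J(w)=F_2(t_2(w))-\Psi(t_1(w))$. Both $\Psi$ and $(\dot\Psi-M(0)\dot F_1)/\dot R_1$ are holomorphic near $t_1(w_0)$. In particular, $J$ is a bounded Puiseux series.*

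*(b) Suppose also that $f_1$ is holomorphic at $0$ and $f_1'(0)\ne0$. Then, for some $\rho$ holomorphic at $0$,*

$$f_1'(0)M(w)=J'(w)+\int_{w_0}^w\rho(w-a)J'(a)\,da+\text{a regular function}. \tag{6}$$

The integral in (6) raises each exponent of $J'$ by positive integers. So in case (b), $M$ is a Puiseux series with exponents greater than $-1$.

## 4 Applications to IFFM models

We treat IFFM1–IFFM4 here. Appendix B treats models 1, 6, 7 and 8, and proves the last assertion of Theorem 1.

### 4.1 IFFM1: Uniqueness for arbitrary initial states

**Lemma 4.** *In model 5, suppose that $L=\tilde L$ and that $\tilde p=M*p'$ near $0$, where $M$ is entire and $M(0)\ne0$. Then $r=\tilde r$.*

*Proof.* Both clocks have a double zero at $0$, so $\varphi=\tilde\tau\circ R$ is analytic on $[0,\infty)$. Near $0$,

$$\tilde R(\varphi(t))=R(t),\qquad \tilde P(\varphi(t))=\int_0^tM(R(t)-R(s))\dot P(s)\,ds. \tag{7}$$

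Both right-hand sides are entire.

Suppose that the Taylor series of $\varphi$ at $0$ has finite radius, and let $t_1$ lie on its circle of convergence. By Lemma 2, $\varphi$ has a finite radial limit $t_2$ at $t_1$. The derivatives of $\tilde R$ and $\tilde P$ are $\tilde r$ and $e^{\tilde H}-\tilde y_0\tilde r$, which have no common zero. So one of $\tilde R,\tilde P$ is locally invertible at $t_2$, and (7) continues $\varphi$ across $t_1$. The circle therefore contains no singular point, which is impossible. Hence $\varphi$ is entire.

Solving $\tilde p=M(0)p+M'*p$ for $p$ gives $p=M_1*\tilde p'$ with $M_1$ entire. By the same argument, $\varphi^{-1}$ is entire. Thus $\varphi$ is an automorphism of $\mathbb C$, and so is affine. It fixes $0$ and $T$, so it is the identity and $R=\tilde R$. ∎

*Proof of Theorem 2(a).* By Lemmas 1 and 4, it suffices to show that $M$ is entire. Suppose instead that $w_0$ is a singular point on its circle of convergence. We show that the two identities in (5) demand incompatible singularities at $w_0$.

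Write $M_*(\xi)=M(w)$ on the segment $[0,w_0)$. Apply Lemma 3(a) to $\tilde p=M*p'$. It shows that

$$I(\xi)=\int_0^{|a_0|}M_*(\xi+s)\,\omega(s)\,ds$$

is a bounded Puiseux series. By (4), the weight satisfies $\omega(s)=\omega_0s^{-1/2}+O(1)$ with $\omega_0\ne0$.

Now apply Lemma 3 to $q=M*\tilde q'$, so that $J=Q(t_2)-\Psi(t_1)$. By (C5), the ramification of $t_2$ is at most $2$. Let $k$ be that of $t_1$.

**Case $k\ge3$.** At $t_1(w_0)$ we have $\tilde r=0$, and hence $\dot\Psi=-M(0)e^{-\tilde H}\ne0$. The least positive exponent of $J$ is therefore $1/k$. By (6), $M_*\sim C\xi^{\theta}$ with $C\ne0$ and $\theta=1/k-1<-1/2$. Rescaling $s$ by $\xi$ and using dominated convergence gives

$$\xi^{-\theta-1/2}I(\xi)\longrightarrow C\omega_0\int_0^\infty(1+s)^\theta s^{-1/2}\,ds\ne0 .$$

So $I$ is unbounded, a contradiction.

**Case $k\le2$.** By (6), $M_*$ is a series in $\xi^{1/2}$ with exponents at least $-1/2$. Since $w_0$ is singular, some exponent is not an integer. Let $j-1/2$ be the least such exponent. Then $M_*^{(j)}=C\xi^{-1/2}+O(1)$ with $C\ne0$, and

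$$I^{(j)}(\xi)=C\omega_0\int_0^{|a_0|}\frac{ds}{\sqrt{s(\xi+s)}}+O(1)=C\omega_0\log\frac1\xi+O(1).$$

A derivative of a Puiseux series is either bounded or grows like a power of $1/\xi$. This is again a contradiction. ∎

### 4.2 IFFM1: Phase retrieval when $x_0=0$

The output equation is now $\dot y=u-ur(t)y$. It makes sense for any bounded, nonnegative, nondecreasing $r$ on $[0,T]$. With $R(t)=\int_0^tr$, define the entire function

$$S(s)=s\int_0^Te^{-sR(t)}\,dt-y_0 .$$

**Lemma 5.** *For two such functions $r,\tilde r$ and a common $y_0$, we have $\Phi=\tilde\Phi$ if and only if $|S|=|\tilde S|$ on the imaginary axis. The latter is equivalent to $S(s)S(-s)\equiv\tilde S(s)\tilde S(-s)$.*

*Proof.* By (2),

$$\Phi(u)=y_0\int_0^Te^{-uR}dt+u\iint_{0<s<t<T}e^{-u(R(t)-R(s))}\,ds\,dt. \tag{8}$$

In $\Phi(u)-\Phi(-u)$, the two triangles combine into a square, over which the integral factors. This gives

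$$S(u)S(-u)=y_0^2-u\bigl(\Phi(u)-\Phi(-u)\bigr). \tag{9}$$

On the imaginary axis, the left side equals $|S|^2$. So equal curves give equal moduli.

Conversely, if the moduli agree, then $\Phi-\tilde\Phi$ is even by (9). It is $O(1+|u|)$ for $\operatorname{Re}u\ge0$ by (8), and hence on all of $\mathbb C$. It is therefore constant, and it vanishes at $0$. ∎

Let $t_0=\max\{t\le T:R(t)=0\}$. On $(0,L)$, the derivative of $\tau=R^{-1}$ is positive and nonincreasing. So $\tau'(a)=\Pi((a,L])$ almost everywhere, for a nonnegative measure $\Pi$. Fubini's theorem gives

$$S(s)+y_0=t_0s+\int_{(0,L]}(1-e^{-sa})\,\Pi(da). \tag{10}$$

*Proof of Theorem 2(b).* Since $\Phi(0)=y_0T$, the initial outputs agree. Lemma 1 gives $L=\tilde L$.

For an intermediate, $t_0=0$, and $\Pi$ has the smooth density $-\tau''$ on $(0,L)$. Its total mass is infinite because $\tau'(0+)=\infty$. For $\operatorname{Re}s\ge0$ and $0<a_1<L$,

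$$\operatorname{Re}S(s)+y_0\ge\int_{a_1}^L(1-\operatorname{Re}e^{-sa})(-\tau''(a))\,da=\tau'(a_1)-\tau'(L)+O(1/|s|).$$

Thus $\operatorname{Re}S(s)\to\infty$ as $|s|\to\infty$ in the closed right half-plane. There we also have $|S(s)|\le T|s|+y_0$. The same statements hold for $\tilde S$.

The meromorphic function $m=\tilde S/S$ satisfies $m(s)m(-s)=1$ by Lemma 5. Both $m$ and $1/m$ are $O(|s|)$ at infinity in the closed right half-plane, and hence in the whole plane. So $m$ is rational. Since $|m|=1$ on the imaginary axis, $m(\infty)$ is finite and nonzero.

Let $M$ be the exponential polynomial with Laplace transform $m(s)/s$. Then $M(0)=m(\infty)\neq0$. The function $S(s)/s$ is the Laplace transform of $\tau'\mathbf 1_{(0,L)}-y_0$, which equals $p'$ on $(0,L)$. Hence $\tilde S=mS$ gives $\tilde p=M*p'$ on $(0,L)$, and Lemma 4 applies. ∎

*Proof of Theorem 3.* Let $\mathcal R\subset L^1(0,T)$ consist of the nondecreasing functions with values in $[0,1]$. It is compact by Helly's theorem. By (8), the map $r\mapsto\Phi|_{\mathcal U}$ is continuous from $\mathcal R$ to $C(\mathcal U)$.

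Step responses of intermediates of gain $1$ are dense in $\mathcal R$. Indeed, finite mixtures of Erlang laws are weakly dense among probability laws on $[0,\infty)$ [12, Section III.4]. Their distribution functions are step responses with $A$ Metzler and Hurwitz and $b,c\ge0$. A small perturbation makes $b$ and $c$ positive, and rescaling $c$ restores the gain.

**(i)** A continuous injection of a compact metric space has a uniformly continuous inverse. So it suffices to prove injectivity on $\mathcal R$. Let $y_0=0$ and $\Phi=\tilde\Phi$.

By (10), $\operatorname{Re}S>0$ in the open right half-plane. Hence the zeros of $S$ in the open left half-plane are those of $S(s)S(-s)$, with the same multiplicities. On the imaginary axis the multiplicities are halved, because $S$ is real on $\mathbb R$. By Lemma 5, $S$ and $\tilde S$ have the same zeros.

Both functions have exponential type, vanish at $0$, and have derivative $T$ there. Hadamard's factorization theorem gives $\tilde S=e^{\kappa s}S$ with $\kappa$ real. For real $s\ge1$ we have $0<S(1)\le S(s)\le Ts$, and likewise for $\tilde S$. So $\kappa=0$. The nondecreasing continuous functions $R$ and $\tilde R$ then have the same distribution on $[0,T]$, and are equal.

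**(ii)** By density and continuity, it suffices to find $N$ distinct elements of $\mathcal R$ with the same curve. Let $l=4N+1$ and $\vartheta_j=2\pi j/l$. For signs $\varsigma_1,\dots,\varsigma_{2N}\in\{\pm1\}$ with sum zero, define

$$E(\zeta)=\sum_{i=0}^lE_i\zeta^i:=\Bigl(2\zeta-2+\frac{y_0}{l}\Bigr)\prod_{j=1}^{2N}\Bigl[\zeta^2-2\zeta\cos\vartheta_j+1+\varsigma_j\epsilon(1-\cos\vartheta_j)(\zeta^2-1)\Bigr].$$

At $\epsilon=0$, the product over $j$ is $1+\zeta+\dots+\zeta^{l-1}$. Then $E_l=2$ and $E_1=\dots=E_{l-1}=y_0/l$. Fix $\epsilon>0$ so small that $E_l>1$ and $E_1,\dots,E_{l-1}>0$ for every choice of signs. These polynomials have three further properties.

- $E(1)=y_0$, and $E'(1)$ does not depend on the signs. Indeed, the $j$th bracket has logarithmic derivative $1+\varsigma_j\epsilon$ at $1$.
- $|E|$ on the unit circle does not depend on the signs. There, changing $\varsigma_j$ conjugates the $j$th bracket divided by $\zeta$.
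- For small $\epsilon$, different signs give different polynomials. The zeros near $e^{\pm i\vartheta_j}$ lie inside or outside the unit circle according to $\varsigma_j$.

Put $\Delta=T/E'(1)$ and $W_i=E_i+\dots+E_l$. Let $r$ take the value $1/W_i$ for a duration $W_i\Delta$, successively for $i=1,\dots,l$. The durations sum to $T$, and $r\in\mathcal R$.

The measure $\Pi$ has mass $E_i$ at $i\Delta$, so (10) gives $S(s)=-E(e^{-s\Delta})$. By Lemma 5, these $\binom{2N}{N}\ge N$ distinct functions have the same curve. ∎

**Remark.** Let a response be real analytic on the product of a connected $k$-dimensional parameter manifold and an open interval of inputs. Then almost every choice of $2k+1$ inputs separates all pairs of parameters that some input separates [7, Theorem 2]. For model 5 in the setting of Theorem 1, take as parameters the $2n$ coefficients of a strictly proper transfer function whose denominator is monic of degree $n$ with positive constant term. If both dimensions are at most $n$, almost every choice of $4n+1$ doses can therefore replace the whole curve.

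### 4.3 IFFM2, IFFM3 and IFFM4: Uniqueness for every intermediate

From here on we work in the setting of Theorem 1 and assume $\Phi=\tilde\Phi$. At $u=v$, equation (1) gives $z\equiv vg$. In every model, $F$ is strictly monotone in $z$ for $y>0$. Thus $\Phi(v)$ determines $g$, and

$$g=\tilde g,\qquad D:=K+vg=\tilde D. \tag{11}$$

**IFFM3 (model 2).** By (1) and (11), the curve determines

$$\int_0^T\bigl(1-e^{-d\beta u(T-t)}\bigr)r(t)\,dt$$

for every $u>0$. Differentiating in $u$ and inverting the Laplace transform recovers $(T-t)r(t)$ on $[0,T]$.

**IFFM2 and IFFM4 (models 3 and 4).** Put

$$\epsilon=\frac{D}{u-v},\qquad t_*(\epsilon)=r^{-1}(-\epsilon). \tag{12}$$

Then $K+z=(u-v)(\epsilon+r)$. The function $t_*$ is holomorphic near $[-r(T),0]$, and $t_*'=-1/\dot r(t_*)$.

The degradation rate of $y$ is $a=d$ in model 3 and $a=d/(\beta u)$ in model 4. As in [1], let $\lambda(t,\epsilon)=\int_t^Te^{-a(s-t)}ds$. This kernel is the same for both systems and is holomorphic near $\epsilon=0$. By variation of parameters, the curve determines

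$$\int_0^T\frac{\lambda(t,\epsilon)}{\epsilon+r(t)}\,dt=\lambda(t_*,\epsilon)\,t_*'(\epsilon)\log\epsilon+\text{a function holomorphic at }0 .$$

To obtain this expansion, subtract the simple pole at $t=t_*$, whose residue is $-\lambda(t_*,\epsilon)t_*'$. The remainder is jointly holomorphic near $[0,T]\times\{0\}$.

The coefficient $f(\epsilon)$ of the logarithm is thus common to both systems. So $t_*$ and $\tilde t_*$ both solve

$$t'=f(\epsilon)/\lambda(t,\epsilon),\qquad t(0)=0,$$

where $\lambda(0,0)>0$. They coincide, and $r=\tilde r$. ∎

## 5 Numerical Example

The ambiguity behind Theorem 3(ii) can be checked in exact arithmetic. Take $\dot y=u-ur(t)y$ with $T=780$ and the adapted output value $y_0=1$. Let $r$ equal $120/n_i$ for a duration $n_i$, successively for $i=1,\dots,4$. Define $\tilde r$ in the same way, with

$$(n_i)=(236,223,166,155),\qquad(\tilde n_i)=(244,197,194,145).$$

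Both functions are nondecreasing and take values in $(0,1)$. With $\zeta=e^{-120s}$, formula (10) gives

$$-120\,S=(5\zeta-4)(29+33\zeta+27\zeta^2+31\zeta^3),$$

$$-120\,\tilde S=(5\zeta-4)(31+27\zeta+33\zeta^2+29\zeta^3).$$

The cubics are reversals of each other, so their moduli agree on the unit circle. By Lemma 5, the two cDR curves agree at every dose.

As a separate check, (3) expresses $\Phi$ through the sums $\sum_i(n_i-120)\,n_{i+j}$ for $j=0,1,2,3$. For both lists, these sums are $63406$, $50096$, $35221$ and $17980$.

The instantaneous responses differ. As $u\to\infty$, the value $y_u(T)$ tends to $155/120$ in one case and $145/120$ in the other. These step functions are only limits of step responses of intermediates, so the example is consistent with Theorem 2(b).

## 6 Conclusion

Varying the dose can substitute for observing the time course. With a known output equation and the adapted initial conditions of Theorem 1, one exact cDR curve determines almost every intermediate for seven of the eight canonical motifs. For IFFM1 with $x_0=0$, integration discards the phase of $S$. Positivity restores that phase when $y_0=0$. When $y_0>0$, exact uniqueness still holds for intermediates, but dimension-free stability fails.

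We do not know whether (C5), (C6) and (C8) can be dropped. Theorem 3(i) rests on compactness and gives no rate. Quantitative error bounds, and recovery when the output constants are unknown, are left open.

## Appendix A Proofs

### Proof of Lemma 2

The function $f=R-a$ is an exponential polynomial. Its polynomial part is $gt+\text{const}$ in model 5, and the nonzero constant $R(\infty)-a$ in model 6. The translates of $f$ lie in a finite-dimensional space of entire functions. Their norms in that space are bounded below, because translation preserves the leading coefficient of the polynomial part.

Suppose that $t_j=t(s_j)\to\infty$. Along a subsequence, the normalized translates $f(t_j+\cdot)/\|f(t_j+\cdot)\|$ converge locally uniformly to a nonzero entire function. Choose a circle $|t|=\varrho$ on which this limit has no zero. Then $|f|$ is bounded below by a positive constant on the circles $|t-t_j|=\varrho$, for large $j$. The path crosses these circles at parameters tending to $1$, which contradicts $f(t(s))\to0$.

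So the path is bounded. Its cluster set at $s=1$ is connected and lies in the discrete zero set of $f$. It is therefore a single point. ∎

### Proof of Lemma 3

**(a)** Let $w\neq w_0$ lie on the indented path, and let $a$ precede it. If neither point is on a detour, then $w-a\in[0,w_0)$. Otherwise $w-a$ is close to a fixed compact part of $[0,w_0)$. For small detours, $w-a$ therefore stays in the domain of $M$. By analytic continuation, $f_2=M*f_1'$ holds with the integral taken along the path.

Split that integral at $a_0$, chosen before the first detour. In the time variable, the part from $a_0$ to $w$ equals $\Psi(t_1(w))$, where

$$\Psi(t)=\int_{t_1(a_0)}^tM\bigl(\pm(R_1(t)-R_1(s))\bigr)\dot F_1(s)\,ds .$$

The integral follows the lifted path. The sign is $+$ for $f_1=p$ and $-$ for $f_1=\tilde q$.

At $t=t_1(w_0)$, the arguments of $M$ form a compact subset of its domain. So $\Psi$ is holomorphic near that point. Differentiation shows that $\dot\Psi$ equals $M(0)\dot F_1$ plus $\dot R_1$ times a holomorphic function.

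**(b)** We have $J(w)=\int_{w-a_0}^wM(a)f_1'(w-a)\,da$. This differs by a regular function from

$$J_1(w)=\int_{w_0-a_0}^wM(a)f_1'(w-a)\,da .$$

Differentiate, and solve the resulting Volterra equation:

$$f_1'(0)M(w)=J_1'(w)+\int_{w_0-a_0}^w\rho(w-a)J_1'(a)\,da .$$

For small $a_0$, the resolvent kernel $\rho$ is holomorphic on $|a|<2|a_0|$. By (a), $J_1'$ is integrable up to $w_0$. The integral from $w_0-a_0$ to $w_0$ is therefore regular in $w$, and (6) follows. ∎

## Appendix B The remaining IFFM models

### Model 1

By (1), the curve depends on the intermediate only through $g$ and

$$\int_0^T(1-e^{-d(T-t)})r(t)\,dt.$$

Consider the two disjoint families of step responses $g(1-e^{-at})$ and $g(1-\frac12e^{-at}-\frac12e^{-2at})$, with $a>0$. In each family, the integral takes every value strictly between those for $r\equiv0$ and $r\equiv g$. Every curve thus comes from at least two step responses. ∎

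### Model 6

We use Section 3.1 and (11). After the rescaling, (C6) says that $\nu=g/\mu$ is irrational. Also $M(0)=1$, since $p'(0)=\tilde p'(0)=y_0$.

We need two facts about a function $Z$ that is regularly varying at $0+$ with index $\kappa$ [13, Chapter 1]. First, $Z=\xi^{\kappa+o(1)}$. Second, by Karamata's theorem, $\xi Z/(\kappa+1)$ is asymptotic to $\int_0^\xi Z$ if $\kappa>-1$, and to $-\int_\xi^{\xi_0}Z$ if $\kappa<-1$.

**Step 1: the end of the clock.** The function $\dot R=c^\top e^{At}(-A^{-1}b)$ is comparable to $\|e^{At}\|$, because both vectors are positive. By the Perron–Frobenius theorem, $-\mu$ is the only eigenvalue with real part $-\mu$. Hence $\dot R\sim Ct^ie^{-\mu t}$ for some $i\geq0$, and $(R(\infty)-R)/\dot R\to1/\mu$. Put

$$\ell=\min\{R(\infty),\tilde R(\infty)\}>L,\qquad X(\xi)=e^{g\tau(\ell-\xi)},\qquad \tilde X(\xi)=e^{g\tilde\tau(\ell-\xi)}.$$

If $R(\infty)=\ell$, then $\xi X'/X\to-\nu$, so $X$ is regularly varying with index $-\nu$. Otherwise $X$ is regular and $X(0)>0$. The same holds for $\tilde X$, with $\tilde\nu=g/\tilde\mu$.

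**Step 2: two relations.** The functions $p,\tilde p$ are analytic on $[0,\ell)$, and $q,\tilde q$ are analytic on $(L-\ell,0]$. Solving (5) as Volterra equations shows that $M$ is analytic on $(L-\ell,\ell)$.

Apply Lemma 3 to the $q$-identity with $w_0=\ell$, and to the $p$-identity with $w_0=L-\ell$. In both cases the clock values on the segment are at most $L$, so the continuation is allowed. At $\ell$, we find that $M$ is a Puiseux series with exponents greater than $-1$. At $L-\ell$, it is a bounded Puiseux series. Indeed, $J'$ is bounded there, because the derivatives of $P$, $\tilde P$ and $\Psi$ are divisible by those of their clocks.

Now use each identity at the opposite endpoint. We have

$$p'(\ell-\xi)=X(\xi)/g+\text{const},\qquad q(L-\ell+\xi)=1/(gX(\xi))+\text{const}.$$

Split each convolution near $a=0$. As in the proof of Lemma 3(b), the initial piece equals $\int_{w_0}^wM(a)f_1'(w-a)\,da$ plus a regular function. Differentiate the $p$-identity, and integrate by parts in the remaining piece of the $q$-identity. For a small fixed $\xi_0$, this gives

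$$\tilde X(\xi)=X(\xi)+\int_\xi^{\xi_0}M'(s-\xi)X(s)\,ds+B_1(\xi), \tag{13}$$

$$\frac1{X(\xi)}=\frac1{\tilde X(\xi)}-\int_\xi^{\xi_0}\frac{M'(\xi-s)}{\tilde X(s)}\,ds+B_2(\xi). \tag{14}$$

Here $B_1$ is a Puiseux series with exponents greater than $-1$, and $B_2$ is a Puiseux series with bounded derivative. Since $1/\tilde X$ is bounded, (14) shows that $1/X-1/\tilde X$ is Lipschitz near $0$.

**Step 3: $\tilde X\sim X$.** Suppose that $R(\infty)>\ell$, so that $X$ is regular. Then (13) gives $\tilde\nu<1$, whereas the Lipschitz property gives $\tilde\nu\ge1$. This contradiction did not use (C6), so we may exchange the two systems. Therefore $R(\infty)=\tilde R(\infty)=\ell$.

The integral in (13) is $o(X)$. Suppose that $B_1$ is not $o(X)$. Since $\nu$ is irrational, we then have $B_1\sim C\xi^{-\theta}$ with $\nu<\theta<1$. It follows that $1/X-1/\tilde X\sim1/X=\xi^{\nu+o(1)}$, which is not Lipschitz. Hence $\tilde X\sim X$.

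**Step 4: $M$ is constant.** Let $Z$ be continuous and regularly varying with noninteger index $\kappa$. Let $f(w)=f_jw^{j-1}/(j-1)!+\cdots$ be holomorphic near $[0,\xi_0]$, with $j\geq1$ and $f_j\neq0$. Then

$$\int_\xi^{\xi_0}f(s-\xi)Z(s)\,ds=\frac{(-1)^jf_j\,\xi^jZ(\xi)}{(\kappa+1)\cdots(\kappa+j)}\,(1+o(1))+\text{a regular function}. \tag{15}$$

Indeed, the $j$th derivative of the left side is

$$(-1)^j\Bigl(f_jZ(\xi)+\int_\xi^{\xi_0}f^{(j)}(s-\xi)Z(s)\,ds\Bigr).$$

The last integral is $O(\xi Z)$ if $\kappa<-1$, and is a regular function plus $O(\xi Z)$ if $\kappa>-1$. Integrating $j$ times with Karamata's theorem gives (15).

Suppose that $M=1+M_jw^j/j!+\cdots$ with $M_j\ne0$. Apply (15) to (13) and (14), and absorb the regular terms into $B_1$ and $B_2$. We obtain two expressions for $\tilde X/X-1$:

$$\frac{M_j\xi^j(1+o(1))}{(\nu-1)\cdots(\nu-j)}+\frac{B_1}{X}=\frac{M_j\xi^j(1+o(1))}{(\nu+1)\cdots(\nu+j)}+B_2\tilde X .$$

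The two denominators differ, since $|\nu-i|<\nu+i$ for $i\geq1$. So $B_1/X-B_2\tilde X$ has exact order $\xi^j$.

Each of its two terms either vanishes identically or has modulus $\xi^{\kappa+o(1)}$. For the first term $\kappa\in\mathbb Q+\nu$, and for the second $\kappa\in\mathbb Q-\nu$. These exponents differ from each other and from $j$, a contradiction.

Thus $M\equiv1$ and $q=\tilde q$. Since $Q=\tilde Q$, we get $\tau=\tilde\tau$ near $L$, and hence $r=\tilde r$. ∎

### Models 7 and 8

With the notation (12), both models have the form

$$\dot y=N-\frac{\alpha}{\epsilon+r(t)}\,y .$$

- In model 7, $N=\gamma\epsilon/(\beta(D+v\epsilon))$ and $\alpha=d\epsilon/D$. We put $\epsilon_0=0$.
- In model 8, $N=\gamma$ and $\alpha=d\beta(1+v\epsilon/D)$. We put $\epsilon_0=-r(T)$.

By (11), $N$ and $\alpha$ are common to both systems. Define

$$\theta(\epsilon)=\alpha/\dot r(t_*)=-\alpha t_*' .$$

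In model 7, $\theta$ has a simple zero at $\epsilon_0$. In model 8, $\theta(\epsilon_0)$ is the positive number in (C8).

**Step 1: in model 8, $r(T)=\tilde r(T)$.** For $t>0$, let $u_*(t)=v-D/r(t)$. This number is negative and increases with $t$. The differential equation continues $y_u(t)$ analytically to all $u>u_*(t)$. The degradation rate $a=d\beta u/(D+(u-v)r)$ satisfies

$$\partial_ua=\frac{d\beta(D-vr)}{(D+(u-v)r)^2},$$

which is completely monotone in $u$. So each $\exp(-\int_s^ta)$ is completely monotone, and hence so is $y_u(t)$. Moreover, $y_u(t)\ge y_0\exp(-\int_0^ta)\to\infty$ as $u\downarrow u_*(t)$.

Suppose that $\Phi$ were holomorphic at $u_*(T)$. Its Taylor series about some $u_1>u_*(T)$ would then converge at some $u_2<u_*(T)$. In powers of $u_1-u$, the series of each $y_u(t)$ has nonnegative coefficients. By Tonelli's theorem, it converges at $u_2$ for almost every $t$. This contradicts the blow-up when $u_*(t)>u_2$, which holds for all $t$ near $T$.

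Thus $u_*(T)$ is the first singularity of $\Phi$ met along the negative axis. It is common to both systems, and so is $r(T)$.

**Step 2: the form of $\Phi$ near $\epsilon_0$.** Near $[0,T]\times\{\epsilon_0\}$, write

$$\frac{\alpha}{\epsilon+r(t)}=\frac{\theta}{t-t_*}+\frac{\dot U}{U},\qquad U(t_*)=1,$$

where $U$ is jointly holomorphic and has no zeros. A jointly holomorphic particular solution is

$$Y(t)=N\,\frac{t-t_*}{U(t)}\int_0^1s^\theta\,U\bigl(t_*+s(t-t_*)\bigr)\,ds .$$

At $\epsilon_0$ we have $Y(0)\le0$, so $y_0-Y(0)\ne0$. For real $\epsilon\notin[-r(T),0]$ near $\epsilon_0$,

$$y(t)=Y(t)+(y_0-Y(0))\,U(0)\,|t_*|^\theta\,\frac{|t-t_*|^{-\theta}}{U(t)} .$$

Expand $1/U$ in powers of $t-t_*$ to an order exceeding $\theta(\epsilon_0)$. Integrate the powers explicitly, and integrate the remainder from $t_*$. This gives a primitive of $|t-t_*|^{-\theta}/U$ of the form

$$|t-t_*|^{-\theta}(t-t_*)V(t),\qquad V(t_*)=\frac1{1-\theta}.$$

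The function $V$ is jointly holomorphic apart from finitely many denominators $i-\theta$ with integers $i\ge1$. If $\theta$ is a constant positive integer, one term is replaced by a logarithm.

Put $\xi=|\epsilon-\epsilon_0|$. Integrating $y$ over $[0,T]$ gives

$$\Phi=B+C\,\xi^{\theta}\quad\text{(model 7)},\qquad \Phi=B+C\,\xi^{1-\theta}\quad\text{(model 8)}. \tag{16}$$

In model 7, $B$ and $C$ are holomorphic at $\epsilon_0$, and $C(\epsilon_0)=y_0T$. In model 8 under (C8), they are holomorphic and $C(\epsilon_0)\ne0$. Without (C8), they are meromorphic, and $\xi^{1-\theta}$ is replaced by $\log\xi$ when $\theta$ is a constant integer.

**Step 3: comparison.** Let $\delta\Phi$ be the change in $\Phi$ after one positive circuit around $\epsilon_0$. In every case of Step 2, a further circuit multiplies $\delta\Phi$ by $e^{2\pi i\theta}$ in model 7, and by $e^{-2\pi i\theta}$ in model 8. The same holds with $\tilde\theta$. By (16) for the first system, $\delta\Phi\not\equiv0$. Hence $\theta-\tilde\theta$ is a constant integer $j$.

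In model 7, evaluation at $\epsilon=0$ gives $j=0$. In model 8, analytic continuation gives $\tilde t_*'-t_*'=j/\alpha$ on $[-r(T),0]$, where $\alpha>0$. By Step 1, $t_*$ and $\tilde t_*$ agree at both endpoints, so again $j=0$. In both models $t_*=\tilde t_*$, and therefore $r=\tilde r$. ∎

### The conditions hold almost everywhere

Fix $A$ and $c$. The numbers in (C6) and (C8) are strictly monotone along each ray $\{sb:s>0\}$. So each ray contains only countably many exceptions.

For (C5), let $r_1$ be the step response with $b=\mathbf 1=(1,\dots,1)^\top$. Suppose that $r$ has a multiple zero at $t$.

- If $r_1(t)=0$, then $t$ lies in a fixed countable set. The equation $c^\top e^{At}b=0$ confines $b$ to a countable union of proper subspaces.
- If $r_1(t)\ne0$, then $0$ is a critical value of $r/r_1$. Replacing $b$ by $b+s\mathbf 1$ adds $s$ to this meromorphic function, which has only countably many critical values. So each line parallel to $\mathbf 1$ contains only countably many such $b$.

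All the exceptional sets are Borel, and Fubini's theorem shows that they have measure zero. This completes the proof of Theorem 1. ∎
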